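# Regret Against the Best Switching Rate: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Monteleoni and Jaakkola that `Fixed-share`, run for $T$ steps with switching rate $\alpha$, has regret at most $(T-1)D(\alpha^*\|\alpha)$ against the best rate $\alpha^*$ in hindsight. We prove it by comparing $\alpha^*$ with an explicit competitor, using the arithmetic-geometric mean inequality for two numbers. The proof needs no posterior over expert sequences and no derivative of the loss. The same argument covers optima on the boundary and arbitrary transition matrices. We also give short proofs of the accompanying lower bound and of the guarantee for `Learn-`$\alpha$.

## 1 Introduction

We study a learner that combines the predictions of several experts when the best expert may change over time. The `Fixed-share` algorithm of Herbster and Warmuth [5] does this by moving weight between experts at a preset rate. The main theorem of Monteleoni and Jaakkola [9, Theorem 1] bounds the cost of presetting the wrong rate, and their method for learning the rate rests on it.

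The proof in [9] has three steps. It rewrites the regret in terms of the posterior over expert sequences, differentiates the loss to identify the posterior mean of the switching frequency, and applies Jensen's inequality. Monteleoni [8] also treats transition matrices, and Koolen and de Rooij [6, Lemma 3] extend the three steps to exponential families of transitions.

Closely related bounds are known for hidden variable models. Kunstner, Kumar and Schmidt [7, Proposition 1] derive one from the EM surrogate, again through a posterior and a gradient identity. Takeuchi and Barron [11, Lemma 13] give one together with a bound on the Hessian of the loss.

Here we remove the posterior and the first-order condition. We write the optimal parameter as a geometric mean of another valid parameter and a scaled copy of the learner's parameter. The likelihood at a geometric mean is at most the corresponding average of the two likelihoods. The valid parameter cannot beat the optimum, so the scaled copy must be at least as good as the optimum. The scale factor then bounds the regret.

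The ingredients are classical. Baum and Eagon [1] treated hidden Markov likelihoods as polynomials with non-negative coefficients, and the behavior of such polynomials under geometric means underlies geometric programming [3]. Our competitor is the tilted distribution familiar from the theory of Rényi divergence [4]. The contribution is the proof obtained by combining these ideas, which assumes no result from the cited works.

## 2 Algorithms and regret guarantees

There are $n\ge2$ experts and $T\ge2$ time steps, and we write $N=T-1$. Expert $i$ incurs an arbitrary loss $L(i,t)\in[0,\infty)$ at time $t$. Given a row-stochastic matrix $A$, the learner starts from $p_1(i)=1/n$. Its loss and update are

$$L(p_t,t)=-\log\sum_i p_t(i)e^{-L(i,t)},\qquad p_{t+1}(j)\propto\sum_i p_t(i)e^{-L(i,t)}A_{ij}. \tag{1}$$

The cumulative loss is $L_T(A)=\sum_{t=1}^T L(p_t,t)$. `Fixed-share` with rate $\alpha\in[0,1]$ takes $A_{ii}=1-\alpha$ and $A_{ij}=\alpha/(n-1)$ for $j\ne i$. In that case we write $L_T(\alpha)$.

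Relative entropy is $D(u\|v)=\sum_{j:u_j>0}u_j\log(u_j/v_j)$, which may be infinite. A scalar argument $\alpha$ stands for the distribution $(\alpha,1-\alpha)$.

### 2.1 Relative loss bounds

We use only one property of the algorithm. It is standard, and we include its proof for completeness.

**Lemma 1** *For fixed losses, $e^{-L_T(A)}$ is a homogeneous polynomial of degree $N$ in the entries of $A$, with non-negative coefficients. In particular, $e^{-L_T(\alpha)}=P(\alpha,1-\alpha)$ for such a polynomial $P$ in two variables.*

**Proof**: Run the update without normalizing: $w_1(i)=1/n$ and $w_{t+1}(j)=\sum_i w_t(i)e^{-L(i,t)}A_{ij}$. Since the rows of $A$ sum to one, step $t$ multiplies the total weight by $e^{-L(p_t,t)}$. Hence $e^{-L_T(A)}=\sum_i w_T(i)e^{-L(i,T)}$. Each of the $N$ updates leading to $w_T$ raises the degree by one and keeps the coefficients non-negative. $\square$

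#### 2.1.1 Upper bound

**Theorem 1** *Let $\alpha^*$ minimize $L_T$ over $[0,1]$. Every $\alpha\in[0,1]$ satisfies*

$$L_T(\alpha)-L_T(\alpha^*)\le (T-1)\,D(\alpha^*\|\alpha).$$

**Proof**: Put $u=(\alpha^*,1-\alpha^*)$ and $v=(\alpha,1-\alpha)$. We may assume $D(u\|v)<\infty$. For $\epsilon>0$, define a probability vector $c$ and its normalizing constant $K>0$ by

$$c_j=\frac{u_j^{1+\epsilon}}{(Kv_j)^{\epsilon}},\qquad K^\epsilon=\sum_j u_j\Big(\frac{u_j}{v_j}\Big)^{\epsilon}, \tag{2}$$

where terms with $u_j=0$ are zero. Since $u_j^{1+\epsilon}=c_j(Kv_j)^\epsilon$, every monomial $M$ satisfies $M(u)^{1+\epsilon}=M(c)\,M(Kv)^\epsilon$. The weighted arithmetic-geometric mean inequality gives $(1+\epsilon)M(u)\le M(c)+\epsilon M(Kv)$. Summing over the terms of $P$,

$$(1+\epsilon)P(u)\;\le\;P(c)+\epsilon P(Kv)\;\le\;P(u)+\epsilon K^NP(v), \tag{3}$$

where the second step uses the optimality of $u$ and the homogeneity of $P$. Thus $P(u)\le K^NP(v)$, so the regret is at most $N\log K$. Finally, (2) gives $K^\epsilon=1+\epsilon D(u\|v)+O(\epsilon^2)$, so $\log K\to D(u\|v)$ as $\epsilon\to0$. $\square$

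The endpoints $\alpha^*\in\{0,1\}$ are included. There the condition $L_T'(\alpha^*)=0$ used in [9] can fail, so a proof based on it needs a separate case.

An analogous bound for general Markov dynamics is stated in [9]. As noted in [6], it does not contain Theorem 1 as a special case. The argument above proves both.

**Theorem 1′** *Let $A^*$ minimize $L_T$ over all row-stochastic matrices. Every row-stochastic $A$, with rows $A_i$, satisfies*

$$L_T(A)-L_T(A^*)\le (T-1)\max_i D(A_i^*\|A_i).$$

**Proof**: Assume the right side is finite. Apply (2) to each pair of rows $A_i^*,A_i$. This gives a row-stochastic matrix $C$ and constants $K_i$. With $K=\max_iK_i$ we have $(A^*_{ij})^{1+\epsilon}\le C_{ij}(KA_{ij})^\epsilon$. So (3) holds for the matrix polynomial of Lemma 1, with $A^*,C,A$ in place of $u,c,v$. The regret is therefore at most $N\log K$, and $\log K\to\max_iD(A_i^*\|A_i)$ as $\epsilon\to0$. $\square$

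#### 2.1.2 Lower bound

The main theorem is now proved. We turn to its companion [9, Theorem 2], whose proof is omitted there. That result concerns an interior minimizer $0<\alpha^*<1$ and the quantities

$$\beta^*=\frac{\alpha^*(1-\alpha^*)}{N}L_T''(\alpha^*),$$

$$q_0=\frac{(1-\beta^*)(1-\alpha^*)}{(1-\beta^*)(1-\alpha^*)+N\alpha^*},\qquad q_1=\frac{(1-\beta^*)\alpha^*}{(1-\beta^*)\alpha^*+N(1-\alpha^*)}.$$

These are the constants of [9], written so that they remain defined at $\beta^*=1$.

**Theorem 2** *For $\alpha\le\alpha^*$, let $Q$ put mass $q_0$ at $0$ and the remaining mass at $\alpha^*/(1-q_0)$. For $\alpha\ge\alpha^*$, let $Q$ put mass $q_1$ at $1$ and the remaining mass at $(\alpha^*-q_1)/(1-q_1)$. In either case,*

$$L_T(\alpha)-L_T(\alpha^*)\ge-\log E_{s\sim Q}\,e^{N[D(s\|\alpha^*)-D(s\|\alpha)]}. \tag{4}$$

The key estimate, (6) below, is a form of Bennett's two-point bound on a moment generating function [2]. We obtain it by applying the arithmetic-geometric mean inequality to a derivative.

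**Proof**: Exchanging the two arguments of $P$ preserves $\beta^*$ and exchanges the two cases, so we assume $\alpha\le\alpha^*$. Write $a=\alpha^*$ and substitute $\alpha=az/(1-a+az)$, so that $\alpha\in[0,a]$ corresponds to $z\in[0,1]$. Let $R(z)$ be the regret. By homogeneity,

$$G(z):=(1-a+az)^Ne^{-R(z)}=\frac{P(az,1-a)}{P(a,1-a)}=\sum_{k=0}^Ng_kz^k,\qquad g_k\ge0. \tag{5}$$

At $z=1$ we have $d\alpha/dz=a(1-a)$, so $R(1)=R'(1)=0$ and $R''(1)=N\beta^*a(1-a)$. With $r=Na+(1-\beta^*)(1-a)$, it follows that

$$G(1)=1,\qquad G'(1)=Na,\qquad G''(1)=N(N-1)a^2-N\beta^*a(1-a)=Na(r-1).$$

The weights $kg_k/(Na)$ on $k=1,\dots,N$ therefore sum to one and have mean $r$. Hence $1\le r\le N$, and the weighted arithmetic-geometric mean inequality gives $G'(z)\ge Na\,z^{r-1}$ for $z>0$. Integrating from $z$ to $1$ and using $Na/r=1-q_0$, we get

$$G(z)\le q_0+(1-q_0)z^r=E_{s\sim Q}\,z^{Ns},\qquad 0\le z\le1, \tag{6}$$

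with $0^0=1$. Here $Q$ is indeed a distribution on $[0,1]$, since $0\le G(0)\le q_0<1$ and its second atom is $r/N$. To finish, divide (6) by $(1-a+az)^N$ and observe that

$$\frac{z^{Ns}}{(1-a+az)^N}=\Big(\frac{\alpha}{a}\Big)^{Ns}\Big(\frac{1-\alpha}{1-a}\Big)^{N(1-s)}=e^{N[D(s\|a)-D(s\|\alpha)]}.\qquad\square$$

### 2.2 Algorithm `Learn-`$\alpha$

The `Learn-`$\alpha$ algorithm of [9] runs $m$ copies of `Fixed-share` with rates $\alpha_1,\dots,\alpha_m$. It treats the copies as experts and combines them by (1) with the identity matrix. Tracking the total weight as in Lemma 1 shows that its cumulative loss $L_T^{top}$ satisfies

$$e^{-L_T^{top}}=\frac1m\sum_{j=1}^me^{-L_T(\alpha_j)}. \tag{7}$$

## 3 Relative loss and discretization

Keeping any one term of (7) and applying Theorem 1 recovers the guarantee of [9].

**Corollary to Theorem 1** *For any choice of rates,*

$$L_T^{top}-L_T(\alpha^*)\le\log m+(T-1)\min_jD(\alpha^*\|\alpha_j). \tag{8}$$

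The optimized grid of [9] is computed from (8) alone, so its construction carries over unchanged. To verify logarithmic regret directly, we use an explicit grid that is uniform in $\arcsin\sqrt\alpha$, following de Rooij and van Erven [10]. We do not optimize the constant.

Let $h=\pi/(4m)$, $\phi_j=(2j-1)h$ and $\alpha_j=\sin^2\phi_j$. Write $\alpha^*=\sin^2\phi$ with $\phi\in[0,\pi/2]$, and choose $j$ with $|\phi-\phi_j|\le h$. Since $\sin2\phi_j\ge\sin2h\ge h$, we have $|\sin(\phi+\phi_j)|\le\sin2\phi_j+h\le2\sin2\phi_j$. Using $\log x\le x-1$,

$$D(\alpha^*\|\alpha_j)\le\frac{(\alpha^*-\alpha_j)^2}{\alpha_j(1-\alpha_j)}=\frac{4\sin^2(\phi-\phi_j)\sin^2(\phi+\phi_j)}{\sin^22\phi_j}\le16h^2=\frac{\pi^2}{m^2}.$$

With $m=\lceil\sqrt T\rceil$, the right side of (8) is at most $\frac12\log T+\log2+\pi^2$.

## 4 Conclusion

We reduced the relative entropy bound for `Fixed-share` to the single comparison (3). It uses only that the likelihood is a homogeneous polynomial with non-negative coefficients, and that the optimum is no worse than an explicit competitor. Interior optima, boundary optima and full transition matrices are all handled by this one argument.
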